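# A Direct Proof of the Concatenation Property in Temporal Stochastic Network Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

The concatenation property allows a series of nodes to be analyzed as one node. Xie, Jiang and Xie formulated it for time-domain stochastic service curves. This paper proves it from the definition, for any number of arbitrarily dependent nodes, by a telescoping sum along one chain of packets followed by a union bound. No auxiliary service model, two-node lemma or induction hypothesis is needed. The original service curve and bounding function are obtained under a weaker tail assumption.

The statement needs two provisos. One indexing convention must be used throughout. Also, the rates $\eta_k$ in the bounding function must be tied to the rate $\eta$ in the service curve: we assume $\eta_1+\dots+\eta_k\le k\eta$, which covers every choice that the original argument supports. The statement is false if either proviso is simply dropped. The remaining basic properties of the calculus are examined briefly.

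## 1. Introduction

Network calculus describes a network element by a service curve and derives performance bounds from that curve [3][5]. In its stochastic version, the service guarantee may fail with a controlled probability [4]. Xie, Jiang and Xie [1], continuing [2], developed a *time-domain* form of the theory, whose guarantees concern the arrival and departure times of individual packets.

Their paper treats four properties: service guarantees, output characterization, concatenation and superposition. We take the concatenation property [1, Theorem 9] as its main theorem, since it turns per-node guarantees into an end-to-end guarantee.

The difficulty is that a node's guarantee holds for each *fixed* packet, whereas the packet responsible for a delay further downstream is *random*. The existing proofs first strengthen the guarantee so that it holds for all earlier packets at once. They then pass the resulting inequalities through the convolutions, one node at a time.

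This paper reverses that order. We give a name to the amount by which a packet misses its guaranteed departure time, so that every node is described by an equality. Along a suitable chain of packets these equalities telescope. Probability enters only in the last step.

Section 2 fixes the notation and discusses earlier proofs. Section 3 recalls the time-domain models. Section 4 states the concatenation property, shows that its rates must be restricted, and comments on the other properties. Section 5 concludes. The proofs are in the Appendix, where the proof of the main result, Theorem 1, depends on no other result.

## 2. Network Model and Related Work

The following assumptions apply throughout.

- Nodes are lossless and serve packets in FIFO order.
- Arrival and departure times are finite and non-negative.
- The traffic and the nodes may depend on each other arbitrarily.

### 2.1. Notations and System Specification

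Packets are numbered $n=0,1,2,\dots$. Packet $n$ enters the system at time $a(n)$ and leaves at time $d(n)\ge a(n)$. In a tandem of $N$ nodes, it leaves node $k$ at time $d^k(n)$. We put $d^0=a$, so that node $k$ has input $d^{k-1}$ and $d^N=d$.

As in [1], $\mathcal F$ and $\bar{\mathcal F}$ are the sets of non-negative functions that are non-decreasing and non-increasing, respectively. The subset $\bar{\mathcal G}\subset\bar{\mathcal F}$ consists of the functions whose iterated tail integrals of every order are finite. We write $[x]_1=\min\{x,1\}$ and $\gamma_\theta(r)=\gamma(r)+\theta r$.

### 2.2. Mathematical Basis

The max-plus convolution of sequences and the min-plus convolution of functions are

$$
f_1\bar\otimes\cdots\bar\otimes f_N(r)=\max_{r_1+\dots+r_N=r}\ \sum_{k=1}^N f_k(r_k), \tag{1}
$$

$$
g_1\otimes\cdots\otimes g_N(x)=\inf_{x_1+\dots+x_N=x}\ \sum_{k=1}^N g_k(x_k). \tag{2}
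$$

Here the $r_k$ are non-negative integers and the $x_k$ are non-negative reals. The first operation preserves $\mathcal F$ and the second preserves $\bar{\mathcal F}$. The max-plus deconvolution is $f\bar\oslash g(l)=\inf_{r\ge0}\{f(l+r)-g(r)\}$.

### 2.3. State of the Art in Stochastic Concatenation

Burchard, Liebeherr and Patek [6] explained why deterministic concatenation does not carry over directly to statistical service curves. Ciucu, Burchard and Liebeherr [7] overcame the problem by granting each node an allowance that grows linearly into the past, and summing the violation probabilities. A max-plus recursion of this kind appears in the work of Fidler and Jiang [9].

The proof in [1] follows the same plan. It introduces the $\eta$-stochastic service curve, proves a theorem converting the given guarantees to that model, and rearranges nested convolutions. The calculation is written out for three nodes.

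The closest and shortest earlier proof that we know is that of Ghiassi-Farrokhfal, Liebeherr and Burchard [8, Theorem 1], in the min-plus setting. It formulates a stronger intermediate service curve and establishes it for two nodes. It then proceeds by induction, treating all nodes after the first as one server. It also discretizes time, but that step is due to its continuous-time setting and we do not count its absence as a saving.

The ingredients of our proof are known. The linear allowance and the union bound come from [7]. Node-dependent rates, and the sufficiency of one finite tail integral, are already in [8]. Following maximizing indices upstream is the classical critical-path view of queues in series; see, for example, [10]. What we add is to apply that view to the exact lateness of the packets, before any event is selected. One identity then does the work of the model conversion in [1], and of the intermediate curve, two-node case and induction in [8].

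## 3. Time-domain Modeling

### 3.1. Time-domain Traffic Model

The following model from [1] is needed only in Section 4.3.

**Definition 1 (v.w.d Stochastic Arrival Curve).** A flow has the virtual-waiting-delay stochastic arrival curve (v.w.d SAC) $\lambda\in\mathcal F$ with bounding function $h\in\bar{\mathcal F}$ if, for all $n,x\ge0$,

$$
P\{a\bar\otimes\lambda(n)-a(n)>x\}\le h(x). \tag{3}
$$

### 3.2. Time-domain Service Model

**Definition 2 (i.d Stochastic Service Curve).** A system offers the inter-departure time stochastic service curve (i.d SSC) $\gamma\in\mathcal F$ with bounding function $j\in\bar{\mathcal F}$ if, for all $n,x\ge0$,

$$
P\{d(n)-a\bar\otimes\gamma(n)>x\}\le j(x). \tag{4}
$$

We call $d(n)-a\bar\otimes\gamma(n)$ the *lateness* of packet $n$. It may be negative.

Two indexing conventions are in use. In [2] and in [1, Section 2.2], the convolution is the one in Eq. (1). In [1, Section 3.2], the same symbol stands for
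$$
\max_{0\le m\le n}\{a(m)+\gamma(n-m+1)\}.
$$
When Eq. (4) is read in the second way, we call $\gamma$ a *shifted* i.d SSC. This means exactly that $r\mapsto\gamma(r+1)$ is an i.d SSC. We prove concatenation under both conventions, but they cannot be mixed.

**Example 1.** A queue with constant service time $c$ satisfies $d(n)=\max_{m\le n}\{a(m)+c(n-m+1)\}$. It has the i.d SSC $c(r+1)$ and the shifted i.d SSC $cr$, both with bounding function $0$.

Put two such queues in tandem, with $c=1$, and let $\eta<1$. Combining their shifted curves by the unshifted Eq. (1) gives $\gamma^1\bar\otimes\gamma^2_\eta(1)=1+\eta$. As a shifted curve, this would guarantee $d(0)\le a(0)+1+\eta$. In fact $d(0)=a(0)+2$.

## 4. Fundamental Properties

### 4.1. Concatenation Property

**Theorem 1 (Concatenation Property).** *Let a flow cross $N$ nodes in tandem, where node $k$ offers its input an i.d SSC $\gamma^k\in\mathcal F$ with bounding function $j^k\in\bar{\mathcal F}$. Let $\eta,\eta_1,\dots,\eta_{N-1}>0$ satisfy*

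$$
\eta_1+\dots+\eta_k\le k\eta\qquad(1\le k<N). \tag{5}
$$

*Then the tandem offers the i.d SSC $\gamma$ with bounding function $j$, where*

$$
\gamma=\gamma^1\bar\otimes\gamma^2_{\eta}\bar\otimes\cdots\bar\otimes\gamma^N_{(N-1)\eta},
\qquad
j=j^{1,\eta_1}\otimes\cdots\otimes j^{N-1,\eta_{N-1}}\otimes j^N, \tag{6}
$$

*and*

$$
j^{k,\eta_k}(x)=\Big[j^k(x)+\frac1{\eta_k}\int_x^\infty j^k(y)\,dy\Big]_1 .
$$

The reason is a fact about single sample paths. Suppose the tandem is late with packet $n$ by more than $x_1+\dots+x_N$. Then either the last node is late with it by more than $x_N$, or some node $k<N$ is late with some packet $n-s$ by more than $x_k+\eta_k s$.

**Corollary 1 (Concatenation Property: shifted indexing).** *Assume Eq. (5). If the curves $\gamma^k$ in Theorem 1 are shifted i.d SSCs, then the tandem offers, with the same bounding function $j$, the shifted i.d SSC given by $\gamma(0)=0$ and*

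$$
\gamma(r+1)=\max_{r_1+\dots+r_N=r}\ \sum_{k=1}^N\gamma^k_{(k-1)\eta}(r_k+1). \tag{7}
$$

Eq. (7) is the curve that results when the shifted convolution is applied to the arrival process once for each node.

**Remark.** The formulas in Eq. (6) are those of [1, Theorem 9]. The hypotheses differ in two ways.

- We do not require $j^k\in\bar{\mathcal G}$. The theorem holds for all $j^k\in\bar{\mathcal F}$, with $j^{k,\eta_k}=1$ when the integral diverges.
- The printed statement leaves the $\eta_k$ unrelated to $\eta$. Its proof uses the single rate $\eta$ and therefore supports only $\eta_k\le\eta$, a range contained in Eq. (5). The unrestricted statement is false, as we show next.

### 4.2. Tightness for Two Nodes

For $N=2$ and $j^2=0$, the proof of Theorem 1 gives the bound $[\sum_{s\ge0}j^1(x+\eta s)]_1$ before the series is replaced by an integral. There is a matching lower bound.

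**Theorem 2 (Two-node Lower Bound).** *Let $j^1\in\bar{\mathcal F}$, $\eta>0$, $z>0$ and $n\ge0$. There are an input flow and a two-node tandem, with i.d SSCs $\gamma^1,\gamma^2$ and bounding functions $j^1$ and $j^2=0$, such that $\gamma=\gamma^1\bar\otimes\gamma^2_\eta$ satisfies*

$$
P\{d(n)-a\bar\otimes\gamma(n)\ge z\}\ \ge\ \Big[\sum_{s=0}^n j^1(z+\eta s)\Big]_1 . \tag{8}
$$

*Consequently, for $N=2$ and any $\eta_1>\eta$, the conclusions of Theorem 1 and Corollary 1 fail for some tandem with $j^1,j^2\in\bar{\mathcal G}$.*

For two nodes, Eq. (5) is thus the exact range of validity.

### 4.3. The Remaining Properties

The delay and output bounds are cases of one inequality. Its proof is the decomposition used in [1], written once.

**Theorem 3 (Delay and Output).** *Let a system offer an i.d SSC $\gamma$ with bounding function $j$ to a flow that has a v.w.d SAC $\lambda$ with bounding function $h$. Then, for $0\le l\le n$ and $x\ge0$,*

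$$
P\{d(n-l)-a(n)+\lambda\bar\oslash\gamma(l)>x\}\le j\otimes h(x). \tag{9}
$$

For $l=0$, the delay exceeds $x+\sup_r\{\gamma(r)-\lambda(r)\}$ with probability at most $j\otimes h(x)$. This is the bound derived in the proof of [1, Theorem 6], and Theorem 1 makes it an end-to-end bound.

Replacing $a(n)$ by $d(n)\ge a(n)$ gives the output characterization [1, Theorem 8]. Indeed, if $\gamma(r)=\tilde\gamma(r+1)$ for a shifted curve $\tilde\gamma$, then $\lambda\bar\oslash\gamma(l)\ge\lambda\bar\oslash\tilde\gamma(l-1)$ for $l\ge1$.

The formula for merged flows [1, Theorem 10 and Corollary 1] follows from the standard inverse relation between packet counts and arrival times [11].

**Lemma 1 (Aggregate Arrival Times).** *Merge flows $a_1,\dots,a_N$ in order of arrival, and put $a_i(-1)=0$. The aggregate satisfies*

$$
a(n)=\min_{m_1+\dots+m_N=n+1}\ \max_i\,a_i(m_i-1), \tag{10}
$$

*where the $m_i$ are non-negative integers.*

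The backlog bound at a fixed time and the superposition property [1, Theorems 7 and 11] are different. They apply Eq. (3) at a random packet index with no allowance for doing so, and they fail as stated.

**Example 2.** Fix integers $L>b\ge1$. Let $K$ be uniform on $\{0,\dots,L-1\}$, and let $T\in[L,2L]$ be a function of $K$. Define

$$
a_1(m)=\begin{cases}m,&m<K,\\ T,&K\le m\le K+b,\\ m+2L,&m>K+b.\end{cases}
$$

The sequence $a_1(m)-m$ is below its running maximum only when $K<m\le K+b$. For fixed $m$, this has probability at most $b/L$. So the flow has the v.w.d SAC $\lambda_1(r)=r$ with the constant bounding function $b/L$.

*Backlog.* Take $T=L$ and feed the flow to a queue with unit service time. According to [1, Theorem 7], the backlog at time $L$ exceeds $1$ with probability at most $b/L$. However, $b+1$ packets always arrive at that instant.

*Superposition.* Take $T=2L-K-\tfrac12$ and merge the flow with the deterministic flow $a_2(m)=m$, for which $\lambda_2(r)=r$ and $h_2=0$. According to [1, Theorem 11], the aggregate has the v.w.d SAC $\lambda(r)=\lceil r/2\rceil$ with $h(y)\le b/L$ for $y\ge y_0$. The constant $y_0$ depends only on $\lambda_1$ and $\lambda_2$.

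However, exactly $K+(2L-K)=2L$ packets arrive before $T$. Hence $a(2L)=a(2L+b)=T$, and on every sample path
$$
a\bar\otimes\lambda(2L+b)-a(2L+b)\ge b/2 .
$$
This contradicts the asserted bound when $b>2y_0$.

## 5. Conclusions and Open Issue

Under Eq. (5), and with either indexing convention used consistently, the time-domain concatenation property follows from one telescoping identity and a union bound. The argument is the same for every number of nodes and uses only the definition of the service curve.

For two nodes, Eq. (5) is necessary as well as sufficient. For three or more nodes we have proved only sufficiency, and we have not determined the exact set of rates for which Eq. (6) is valid.

## Appendix A. Proofs

**Proof of Theorem 1**

Let $X_k(m)=d^k(m)-d^{k-1}\bar\otimes\gamma^k(m)$ be the lateness of packet $m$ at node $k$. Fix $n$ and a splitting $x=x_1+\dots+x_N$ with all $x_k\ge0$.

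On each sample path, put $n_N=n$. For $k=N,\dots,1$, let $n_{k-1}\le n_k$ be a packet attaining the maximum in $d^{k-1}\bar\otimes\gamma^k(n_k)$, and put $r_k=n_k-n_{k-1}$. Thus $d^k(n_k)-d^{k-1}(n_{k-1})=\gamma^k(r_k)+X_k(n_k)$. Summing over $k$ gives

$$
d(n)=a(n_0)+\sum_{k=1}^N\gamma^k(r_k)+\sum_{k=1}^N X_k(n_k). \tag{A.1}
$$

The decomposition $n=n_0+r_1+\dots+r_N$ is one candidate in the maximum defining $a\bar\otimes\gamma(n)$. By Eq. (5), its added linear terms satisfy
$$
\sum_k(k-1)\eta\, r_k\ \ge\ \sum_k\sum_{i<k}\eta_i r_k\ =\ \sum_{i<N}\eta_i(n-n_i).
$$
Hence

$$
a\bar\otimes\gamma(n)\ge a(n_0)+\sum_{k=1}^N\gamma^k(r_k)+\sum_{k<N}\eta_k(n-n_k). \tag{A.2}
$$

Subtract Eq. (A.2) from Eq. (A.1). If $d(n)-a\bar\otimes\gamma(n)>x$, then either $X_N(n)>x_N$, or $X_k(n-s)>x_k+\eta_k s$ for some $k<N$ and some $s\in\{0,\dots,n\}$, namely $s=n-n_k$. Each event in this list concerns a fixed packet at a fixed node. Definition 2 and the union bound therefore give

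$$
P\{d(n)-a\bar\otimes\gamma(n)>x\}\le j^N(x_N)+\sum_{k<N}\Big[\sum_{s\ge0}j^k(x_k+\eta_k s)\Big]_1 .
$$

Since $j^k$ is non-increasing, the inner series is at most $j^k(x_k)+\eta_k^{-1}\int_{x_k}^\infty j^k(y)\,dy$. Taking the infimum over the splittings of $x$ yields $j(x)$. $\square$

**Proof of Corollary 1**

Apply Theorem 1 to the curves $r\mapsto\gamma^k(r+1)$. The resulting i.d SSC is the right-hand side of Eq. (7) minus the constant $\sum_k(k-1)\eta\ge0$. Increasing a curve preserves Eq. (4). $\square$

**Proof of Theorem 2**

Choose disjoint events $E_0,\dots,E_n$ with $P(E_s)\le j^1(z+\eta s)$ whose total probability is the right-hand side of Eq. (8). Put $c=z+\eta n$ and $a(m)=(c+\eta)m$.

At node 1, give packet $n-s$ the service time $z+\eta s$ on $E_s$, and let all other service times be zero. No service time exceeds $c$, so no packet waits. With $\gamma^1=0$, the lateness of a packet is its service time. That of packet $n-s$ can exceed $x\ge0$ only if $x<z+\eta s$, and then it does so with probability $P(E_s)\le j^1(x)$. Thus node 1 has bounding function $j^1$.

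Let node 2 have constant service time $c$, so that $\gamma^2(r)=c(r+1)$ and $j^2=0$. Then $a\bar\otimes\gamma(n)=c+(c+\eta)n$. On $E_s$,

$$
d(n)\ge d^1(n-s)+c(s+1)=(c+\eta)(n-s)+z+\eta s+c(s+1)=a\bar\otimes\gamma(n)+z .
$$

This proves Eq. (8).

Now let $\eta_1>\eta$. Take $j^1(x)=e^{-\kappa x}$ with $0<3\kappa<1/\eta-1/\eta_1$. Choose $x$ so large that the asserted bound $(1+\frac1{\kappa\eta_1})e^{-\kappa x}$ is below $1$, and put $z=x+2\eta$.

For the tandem above, the guaranteed departure time of Corollary 1 exceeds that of Theorem 1 by $\eta$. So the event in Eq. (8) implies lateness greater than $x$ under both conventions. As $n\to\infty$, the sum in Eq. (8) tends to

$$
e^{-\kappa x}\sum_{s\ge2}e^{-\kappa\eta s}\ \ge\ \Big(\frac1{\kappa\eta}-2\Big)e^{-\kappa x}\ >\ \Big(1+\frac1{\kappa\eta_1}\Big)e^{-\kappa x}.
$$

The asserted bound therefore fails for the tandem built with a sufficiently large $n$. $\square$

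**Proof of Theorem 3**

Let packet $m$ attain the maximum in $a\bar\otimes\gamma(n-l)$. Since $\lambda\bar\oslash\gamma(l)\le\lambda(n-m)-\gamma(n-l-m)$, we have

$$
a\bar\otimes\gamma(n-l)+\lambda\bar\oslash\gamma(l)\le a(m)+\lambda(n-m)\le a\bar\otimes\lambda(n).
$$

The random variable in Eq. (9) is thus at most
$$
[d(n-l)-a\bar\otimes\gamma(n-l)]+[a\bar\otimes\lambda(n)-a(n)].
$$
For any splitting $x=x_1+x_2$ with $x_1,x_2\ge0$, this sum exceeds $x$ with probability at most $j(x_1)+h(x_2)$. Take the infimum. $\square$

**Proof of Lemma 1**

For $t\ge0$, the inequality $a_i(m_i-1)\le t$ says that flow $i$ has delivered at least $m_i$ packets by time $t$. So the right-hand side of Eq. (10) is at most $t$ exactly when the flows have together delivered at least $n+1$ packets by then. This is the condition $a(n)\le t$. $\square$
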